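# A proximal-Newton method with fixed center for convex optimization under source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a convex function $f$ with $L$-Lipschitz Hessian on a Hilbert space, a minimizer $\bar x$, and a starting point satisfying the source condition $x_0-\bar x=\nabla^2f(\bar x)^\nu v$, $\|v\|\le R$. We show that the proximal-Newton method of Marques Alves and Svaiter, which moves its proximal center, can converge sublinearly even if this condition holds for every $\nu$. We then give a method which keeps the center fixed and uses $L$, but neither $\nu$ nor $R$. Apart from an initial cost independent of $\rho$, it comes within distance $\rho$ of $\bar x$ in $\mathcal O(\rho^{-4(1-\nu)/(7\nu)})$ Newton steps if $0<\nu<1$. If $\nu\ge1$, it needs $\mathcal O((1+\kappa)^{4/7}\log(1/\rho))$ steps, where $\kappa=LR^{1/\nu}\|x_0-\bar x\|^{1-1/\nu}$. In infinite dimension, these bounds and their counterparts for function and gradient values are optimal among deterministic and randomized second-order methods. For $\nu\ge1$, optimality is proved when $\kappa$ exceeds an absolute constant.

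**Mathematics Subject Classification:** 90C25, 90C60, 47J06, 65J20.

**Keywords** Smooth convex optimization · Proximal-Newton method · Source conditions · Complexity · Lower bounds

## 1 Introduction

This paper is about second-order methods for minimizing a convex function $f$ with Lipschitz continuous Hessian on a real Hilbert space. If only the distance to a solution is bounded, the optimal rate for function values after $N$ evaluations of the derivatives is $N^{-7/2}$ [1,3,6,10]. Strong convexity gives eventual quadratic convergence [1], but it excludes many problems posed in infinite dimension, such as those whose Hessian is compact.

The proximal-Newton method of Marques Alves and Svaiter [7] performs one Newton step per iteration on the equation $\lambda\nabla f(y)+y-x=0$. It keeps $y$ in a neighborhood of the solution of this equation by choosing between two operations: increasing $\lambda$, which advances along the proximal path of the center $x$, or moving the center toward $y$. The second operation gives the method its $\mathcal O(1/N^2)$ rate, but it also discards the original center $x_0$. We ask *what is lost by moving the center, and how fast one can go by keeping it*.

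The answer involves the *source condition* of order $\nu\ge0$,

$$x_0-\bar x=H^\nu v,\qquad \|v\|\le R,\qquad H:=\nabla^2f(\bar x),\tag{1}$$

where $\bar x$ is a minimizer. This condition allows $H$ to be singular or compact. It is the usual way to express regularity of the solution in ill-posed problems [4,13,14], and it also appears in statistical learning [9]. The literature on (1) is mostly concerned with the error of regularized solutions as a function of the noise level. Newton steps along a regularization path go back to Bakushinskii [2]; see [5] for the rates of related methods and [8] for generalized self-concordant functions. For linear equations, the number of matrix-vector products required under source conditions was determined by Nemirovsky [11]. We know of no corresponding result for second-order methods.

We prove three results.

1. *Moving the center can destroy the benefit of* (1). The method of [7] can converge sublinearly in $\mathbb R^2$, even if $x_0-\bar x$ is an eigenvector of $H$ whose eigenvalue is arbitrarily large relative to $L\|x_0-\bar x\|$ (Theorem 2.1).

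2. *Keeping the center gives faster rates.* After an initial phase, and for $0\le\nu<1$, our method has function value error $\mathcal O\big(N^{-7(2+\nu)/(4(1-\nu))}\big)$. For $\nu\ge1$ it converges linearly, with no smallness assumption on $R$, and each halving of its error bound costs $\mathcal O((1+\kappa)^{4/7})$ Newton steps (Theorems 4.2 and 4.3).

3. *These rates are optimal in infinite dimension*, provided, for $\nu\ge1$, that $\kappa$ exceeds an absolute constant (Theorem 5.1 and Corollary 5.1). The factor $\kappa^{4/7}$ must then be paid again at every halving, and no order $\nu>1$ gives a superlinear worst-case rate. This contrasts with the strongly convex case, where the conditioning contributes only an additive term [1].

Several of our tools are known. The estimate of the proximal path is the classical one for Lavrentiev regularization [14], combined with approximate source conditions [4]. Our inner solver is the accelerated hybrid proximal extragradient method [10], with stepsizes fixed in advance as proposed by Kovalev and Gasnikov [6], and with restarts as in [1]. The lower bound uses a chain of coordinates [1,12], with flat zones to handle randomization [15]. Its new ingredient is a family of nested perturbations of the Hessian. They make the initial error an exact eigenvector at the minimizer while hiding a new part of the minimizer at each scale.

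**Contents.** Section 2 estimates the proximal path and states the result on moving centers. Section 3 describes the new method, and Section 4 bounds its complexity. Section 5 proves the lower bound. The appendix constructs the example of Section 2.

**Notation.** $\mathcal H$ is a real Hilbert space, $\log^+t=\max\{\log t,0\}$, and $(u\otimes v)w=\langle v,w\rangle u$. Unless stated otherwise, $c$ and $C$ are positive absolute constants which may change from line to line, while $c_\nu$ and $C_\nu$ depend only on $\nu$.

## 2 The proximal path and its center

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal H,\tag{2}$$

where $f:\mathcal H\to\mathbb R$ is convex and twice differentiable, and

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\qquad\forall x,y\in\mathcal H.\tag{3}$$

We fix a solution $\bar x$ and a point $x_0$ which is not a solution, and we write $d_0=\|x_0-\bar x\|$ and $H=\nabla^2f(\bar x)$. Integrating (3) gives

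$$\|\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\|\le\frac L2\|y-x\|^2.\tag{4}$$

For a center $x$ and $\lambda\ge0$, let $p_\lambda(x)$ be the unique solution of

$$r(y):=\lambda\nabla f(y)+y-x=0.\tag{5}$$

The *Newton step* for (5) at $y$ is

$$y_+=y-(\lambda\nabla^2f(y)+I)^{-1}r(y).\tag{6}$$

We use the neighborhoods of [7], defined for $\lambda>0$ by

$$\mathcal N_\theta(x,\lambda)=\Big\{y:\ \frac{\lambda L}2\|\lambda\nabla f(y)+y-x\|\le\theta\Big\},\qquad \mathcal N:=\mathcal N_{1/2}.\tag{7}$$

The following facts are standard.

**Lemma 2.1** *Let $p=p_\lambda(x)$, $y\in\mathcal H$, and let $y_+$ be as in* (6). *Then:*

(a) $\|y-p\|\le\|r(y)\|$;

(b) $\|y_+-p\|\le\frac{\lambda L}2\|y-p\|^2$ *and* $\|r(y_+)\|\le\frac{\lambda L}2\|y_+-y\|^2$;

(c) *if $0\le\lambda'<\lambda$ and $p'=p_{\lambda'}(x)$, then* $\|p'-x\|\le\|p-x\|$ *and* $\|p-p'\|\le(1-\lambda'/\lambda)\|p-x\|$;

(d) $\max\{\|p-x\|,\|p-\bar x\|\}\le\|x-\bar x\|$.

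*Proof* (a) The map $r$ is strongly monotone with modulus one, and $r(p)=0$.

(b) Apply (4) to the identities

$$(\lambda\nabla^2f(y)+I)(y_+-p)=\lambda[\nabla f(p)-\nabla f(y)-\nabla^2f(y)(p-y)],$$
$$r(y_+)=\lambda[\nabla f(y_+)-\nabla f(y)-\nabla^2f(y)(y_+-y)].$$

(c) We may assume $\lambda'>0$. With $\alpha=\|p-x\|$ and $\alpha'=\|p'-x\|$, monotonicity of $\nabla f$ and the Cauchy–Schwarz inequality give $(\alpha-\alpha')(\alpha'/\lambda'-\alpha/\lambda)\ge0$. This excludes $\alpha'>\alpha$. The second inequality follows from (a), because $\lambda'\nabla f(p)+p-x=(1-\lambda'/\lambda)(p-x)$.

(d) By monotonicity, $\langle x-p,p-\bar x\rangle\ge0$. □

We measure the information carried by the center $x_0$ by the function

$$\Delta(\lambda):=\inf_{w\in\mathcal H}\Big\{\|x_0-\bar x-Hw\|+\frac{(1+L\|w\|)^2}{\lambda L}\Big\},\qquad\lambda>0.\tag{8}$$

Note that $\lambda L\Delta(\lambda)$ is nondecreasing in $\lambda$ and is at least one.

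**Lemma 2.2** *If $y\in\mathcal N(x_0,\lambda)$, then $\|y-\bar x\|\le\Delta(\lambda)$.*

*Proof* Let $w\in\mathcal H$ and $z=\bar x+w/\lambda$. By (4),

$$\|\lambda\nabla f(z)+z-x_0\|\le\|x_0-\bar x-Hw\|+\frac{\|w\|}\lambda+\frac{L\|w\|^2}{2\lambda}.$$

Applying Lemma 2.1(a) to $z$ and to $y$, we get

$$\|y-\bar x\|\le\|x_0-\bar x-Hw\|+\frac{1+2L\|w\|+L^2\|w\|^2/2}{\lambda L}.\qquad\square$$

Thus, if (1) holds with $\nu=1$, multiplying $\lambda$ by a constant divides the error bound by that constant, as long as the center is $x_0$. We next recall Algorithm 2 of [7], which does not keep this center.

> **Algorithm 1** The proximal-Newton method of [7]
>
> 0) Take $0<\sigma,\theta<1$. Let $\tau\in\,]0,1[$ be the smaller root of $t^2-(2+\theta/\sigma)t+1-\theta$. Set $\eta=2\theta^2/(\sigma L)$, $\lambda_1=\sqrt{2\theta/(L\|\nabla f(x_0)\|)}$, $y_0=x_0$ and $i=1$;
>
> 1) let $y_i$ be the Newton step at $y_{i-1}$ for (5) with $(x,\lambda)=(x_{i-1},\lambda_i)$, and stop if $\nabla f(y_i)=0$;
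>
> 2) if $\lambda_i\|y_i-x_{i-1}\|\ge\eta$ (a *large step*), set $x_i=(1-\tau)x_{i-1}+\tau y_i$ and $\lambda_{i+1}=(1-\tau)\lambda_i$; otherwise set $x_i=x_{i-1}$ and $\lambda_{i+1}=\lambda_i/(1-\tau)$;
>
> 3) increase $i$ by one and return to step 1.

**Theorem 2.1** *Let $L,\kappa,\varepsilon>0$ and $0<\sigma,\theta<1$. There are a convex function $f$ on $\mathbb R^2$ satisfying* (3), *with bounded level sets and a unique minimizer $\bar x$, a point $x_0\ne\bar x$, and a number $h>0$ such that*

$$H(x_0-\bar x)=h(x_0-\bar x),\qquad Ld_0/h\le\kappa,$$

*and Algorithm 1 generates infinite sequences with the following property. For some $\bar c>0$ and all large $i$, both $z=x_i$ and $z=y_i$ satisfy*

$$\|z-\bar x\|\ge\bar c\,i^{-\varepsilon},\qquad f(z)-f(\bar x)\ge\bar c\,i^{-2-3\varepsilon}.$$

The proof is in the appendix. In the example, the first large step gives the center a small component in the kernel of $H$, and the method removes this component only slowly.

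## 3 A proximal-Newton method with fixed center

The main task of this section is to reach $\mathcal N(x,\lambda)$ from an arbitrary point without knowing how far away that point is. Fix $x$ and $\lambda>0$, and put

$$\varphi(y)=\lambda f(y)+\tfrac12\|y-x\|^2,\qquad K=\lambda L,\qquad p=p_\lambda(x).$$

The function $\varphi$ is strongly convex with modulus one, its minimizer is $p$, and its Hessian is $K$-Lipschitz. In particular, Lemma 2.1 applies to $\varphi$ with $K$ in place of $L$.

> **Algorithm 2** An inexact proximal step by continuation
>
> 0) Take $\tilde x\in\mathcal H$ and $\gamma>0$, and set $m=1$;
>
> 1) set $w_0=\tilde x$ and, for $i=1,\dots,m$, let $w_i$ be the Newton step at $w_{i-1}$ for the equation $(i\gamma/m)\nabla\varphi(w)+w-\tilde x=0$;
>
> 2) stop and output $u=w_m$ if
> $$\|\gamma\nabla\varphi(w_m)+w_m-\tilde x\|\le\tfrac12\|w_m-\tilde x\|;\tag{9}$$
>
> 3) otherwise double $m$ and return to step 1.

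**Lemma 3.1** *Algorithm 2 stops, and it uses at most $1+108K\gamma\|u-\tilde x\|$ Newton steps.*

*Proof* For $0\le i\le m$, let $p_i$ solve the $i$-th equation of step 1, so that $p_0=\tilde x$. The number $D=\|p_m-\tilde x\|$ does not depend on $m$. By Lemma 2.1(c), $\|p_i-p_{i-1}\|\le D/i$.

Suppose that $m\ge18K\gamma D$. We claim that $\|w_i-p_i\|\le D/(i+1)$, which is clear for $i=0$. If the claim holds for $i-1$, then $\|w_{i-1}-p_i\|\le2D/i$, and Lemma 2.1(b) gives

$$\|w_i-p_i\|\le\frac{K\gamma i}{2m}\cdot\frac{4D^2}{i^2}\le\frac D{9i}\le\frac D{i+1}.$$

It follows that $\|w_m-w_{m-1}\|\le3D/m$ and $\|w_m-\tilde x\|\ge D/2$. By Lemma 2.1(b), the left side of (9) is at most $9K\gamma D^2/(2m^2)\le D/4$, so (9) holds.

The total number of Newton steps is therefore at most $1+72K\gamma D$. Finally, (9) and Lemma 2.1(a) give $D\le\frac32\|u-\tilde x\|$. □

Given $y\in\mathcal H$ and an integer $n\ge1$, define

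$$A_k=4(k/n)^4,\qquad a_k=A_k-A_{k-1},\qquad\gamma_k=a_k^2/A_k.$$

Starting from $u_0=\xi_0=y$, compute for $k=1,\dots,n$

$$\begin{aligned}
\tilde x_k&=(A_{k-1}u_{k-1}+a_k\xi_{k-1})/A_k,\\
u_k&=\text{the output of Algorithm 2 for }(\tilde x_k,\gamma_k),\\
\xi_k&=\xi_{k-1}-a_k\nabla\varphi(u_k).
\end{aligned}\tag{10}$$

The next proof follows [6,10].

**Lemma 3.2** *The recursion* (10) *gives $\|u_n-p\|\le\frac12\|y-p\|$. It uses at most $n+2^{15}K\|y-p\|\,n^{-5/2}$ Newton steps.*

*Proof* Put $E_k=A_k(\varphi(u_k)-\varphi(p))+\frac12\|\xi_k-p\|^2$, $v_k=\nabla\varphi(u_k)$ and $s_k=\|u_k-\tilde x_k\|$. By convexity and (9),

$$\begin{aligned}
E_k-E_{k-1}&\le A_{k-1}\langle v_k,u_k-u_{k-1}\rangle+a_k\langle v_k,u_k-\xi_{k-1}\rangle+\tfrac12a_k^2\|v_k\|^2\\
&=\frac{A_k}{2\gamma_k}\big(\|\gamma_kv_k+u_k-\tilde x_k\|^2-s_k^2\big)\le-\frac{3A_k}{8\gamma_k}s_k^2.
\end{aligned}$$

Summing over $k$, and using $A_n=4$ and strong convexity, we obtain

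$$2\|u_n-p\|^2+\frac38\sum_{k=1}^n\frac{A_k}{\gamma_k}s_k^2\le\frac12\|y-p\|^2.$$

This proves the first assertion. Since $a_k\le16k^3/n^4$, we have $\gamma_k\le64k^2/n^4$ and $\sum_k\gamma_k^3/A_k\le2^{16}n^{-5}$. The Cauchy–Schwarz inequality then gives $\sum_k\gamma_ks_k\le300\|y-p\|n^{-5/2}$, and Lemma 3.1 yields the second assertion. □

> **Algorithm 3** Reaching the neighborhood $\mathcal N(x,\lambda)$
>
> 0) Take $x,y\in\mathcal H$ and $\lambda>0$;
>
> 1) compute $y_+$ by (6); if $y_+\in\mathcal N(x,\lambda)$, stop and output $y_+$; otherwise set $n=1$;
>
> 2) run (10) from $y$; if it is unfinished after $2n$ Newton steps, abandon the run, double $n$ and repeat this step;
>
> 3) replace $y$ by $u_n$ and return to step 1.

**Proposition 3.1** *Algorithm 3, started at $y$, stops after at most $C(1+\lambda L\|y-p_\lambda(x)\|)^{2/7}$ Newton steps.*

*Proof* Let $\delta=K\|y-p\|$ for the current $y$. If $\delta\le1/2$, then Lemma 2.1(b) gives $K\|y_+-y\|\le\delta+\delta^2/2\le1$. Hence $K\|r(y_+)\|\le1/2$, and the algorithm stops at step 1.

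Suppose that $\delta>1/2$. By Lemma 3.2, the run in step 2 finishes at the latest when $n^{7/2}\ge2^{15}\delta$. One pass through steps 1–3 thus costs at most $C\delta^{2/7}$ Newton steps, and it at least halves $\delta$. Summing this geometric series proves the bound. □

We can now state the main algorithm.

> **Algorithm 4** A proximal-Newton method with fixed center
>
> 0) Set $\lambda_0=(L\|\nabla f(x_0)\|)^{-1/2}$, $y_0=z_0=x_0$ and $j=1$;
>
> 1) set $\lambda_j=2\lambda_{j-1}$, and compute $y_j\in\mathcal N(x_0,\lambda_j)$ by Algorithm 3 started at $y_{j-1}$;
>
> 2) compute $z_j\in\mathcal N(y_j,\lambda_j)$ by Algorithm 3 started at $y_j$;
>
> 3) increase $j$ by one and return to step 1.

*Remarks.* 1) The only problem constant used by the method is $L$. 2) The points $z_j$ are the output. Step 2 improves the gradient and function value, but its result is never fed back, so the center in step 1 remains $x_0$. 3) Each Newton step solves one linear system with $\nabla^2f$ plus a positive multiple of the identity, and it needs derivatives at no more than two points. 4) The choice of $\lambda_0$ ensures that $y_0\in\mathcal N(x_0,\lambda_0)$ and $z_0\in\mathcal N(y_0,\lambda_0)$.

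## 4 Complexity analysis

We first prove a bound which requires no source condition. Write $\Delta_j=\Delta(\lambda_j)$, and let $N_j$ be the number of Newton steps in the first $j$ iterations of Algorithm 4.

**Theorem 4.1** *For every $j\ge0$,*

$$\|z_j-\bar x\|\le2\Delta_j,\qquad\|\nabla f(z_j)\|\le\frac{3\Delta_j}{\lambda_j},\qquad f(z_j)-f(\bar x)\le\frac{6\Delta_j^2}{\lambda_j},\tag{11}$$

*and*

$$N_j\le C\sum_{i=1}^j(\lambda_iL\Delta_i)^{2/7}.\tag{12}$$

*Proof* Let $p=p_{\lambda_j}(y_j)$. By Lemmas 2.2 and 2.1(d), both $\|p-\bar x\|$ and $\|p-y_j\|$ are at most $\Delta_j$. By Lemma 2.1(a), $\|z_j-p\|\le1/(\lambda_jL)\le\Delta_j$. This gives the first inequality in (11), and also

$$\lambda_j\|\nabla f(z_j)\|\le\frac1{\lambda_jL}+\|z_j-y_j\|\le3\Delta_j.$$

The third inequality follows from the first two by convexity.

For $j\ge1$, Lemma 2.2 applies to both $y_{j-1}$ and $p_{\lambda_j}(x_0)$. Hence

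$$\|y_{j-1}-p_{\lambda_j}(x_0)\|\le\Delta_{j-1}+\Delta_j\le3\Delta_j.$$

Applying Proposition 3.1 to steps 1 and 2 now gives (12). □

For $N\ge1$, let $z^{(N)}$ denote the point $z_j$ with the largest index such that $N_j\le N$.

**Theorem 4.2** *Assume* (1) *with $0\le\nu<1$, and define*

$$\bar r=(RL^\nu)^{1/(1-\nu)},\qquad\Gamma_N=N^{\frac7{4(1-\nu)}}.$$

*If $N\ge C_\nu\big(1+\log^+(\|\nabla f(x_0)\|/(L\bar r^2))\big)$, then*

$$\|z^{(N)}-\bar x\|\le\frac{C_\nu\bar r}{\Gamma_N^{\nu}},\qquad\|\nabla f(z^{(N)})\|\le\frac{C_\nu L\bar r^2}{\Gamma_N^{2}},\qquad f(z^{(N)})-f(\bar x)\le\frac{C_\nu L\bar r^3}{\Gamma_N^{2+\nu}}.\tag{13}$$

*Proof* Let $t\ge1$ and $h=L\bar r/t$, and let $P$ be the spectral projector of $H$ for $[h,\infty[$. The vector $w=H^{\nu-1}Pv$ satisfies

$$\|x_0-\bar x-Hw\|\le Rh^\nu=\bar rt^{-\nu},\qquad L\|w\|\le LRh^{\nu-1}=t^{1-\nu}.$$

Define $t_j$ by $t_j^{2-\nu}=\lambda_jL\bar r$. If $t_j\ge1$, then taking $t=t_j$ in the above and using (8) gives

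$$\Delta_j\le5\bar rt_j^{-\nu},\qquad\lambda_jL\Delta_j\le5t_j^{2(1-\nu)}.\tag{14}$$

If $t_j<1$, then $\lambda_jL\Delta_j\le5$, by the case $t=1$ and the monotonicity of $\lambda\Delta(\lambda)$. This happens for at most $\Lambda:=\log^+(\|\nabla f(x_0)\|/(L\bar r^2))$ indices $j\ge1$.

Since $t_j$ grows geometrically, (12) yields

$$N_j\le C\Lambda+C_\nu t_j^{4(1-\nu)/7}.$$

Let $j$ be the index of $z^{(N)}$. Then $N<N_{j+1}$ and $t_{j+1}\le2t_j$. For a sufficiently large constant in the hypothesis on $N$, it follows that $t_j\ge\max\{1,c_\nu\Gamma_N\}$. Now substitute (14) and $\lambda_j=t_j^{2-\nu}/(L\bar r)$ in (11). □

For $\nu=0$ and $R=d_0$, this is the known rate $N^{-7/2}$. For $\nu=1/2$, the three errors in (13) have orders $N^{-7/4}$, $N^{-7}$ and $N^{-35/4}$.

**Theorem 4.3** *Assume* (1) *with $\nu\ge1$, and define*

$$\kappa=LR^{1/\nu}d_0^{1-1/\nu},\qquad q=\exp\big(-c(1+\kappa)^{-4/7}\big),$$

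*where $c$ is a suitable absolute constant. If $N\ge C\big((1+\kappa)^{4/7}+\log^+(\|\nabla f(x_0)\|/(Ld_0^2))\big)$, then*

$$\|z^{(N)}-\bar x\|\le2d_0q^N,\qquad\|\nabla f(z^{(N)})\|\le\frac{3Ld_0^2}{(1+\kappa)^2}q^{2N},\qquad f(z^{(N)})-f(\bar x)\le\frac{6Ld_0^3}{(1+\kappa)^2}q^{3N}.\tag{15}$$

*Proof* The vector $w=H^{\nu-1}v$ satisfies $Hw=x_0-\bar x$. Hölder's inequality for the spectral measure of $v$ gives

$$\|w\|\le\|H^\nu v\|^{1-1/\nu}\|v\|^{1/\nu}\le\kappa/L.$$

Using this vector and the zero vector in (8), we find

$$\lambda_jL\Delta_j\le\min\{1+\lambda_jLd_0,\ (1+\kappa)^2\}.\tag{16}$$

Put $s_j=\lambda_jLd_0/(1+\kappa)^2$ and $\Lambda=\log^+(\|\nabla f(x_0)\|/(Ld_0^2))$. We split the sum in (12) into three parts. There are at most $\Lambda$ indices with $\lambda_iLd_0<1$, and each contributes at most $C$. The indices with $1\le\lambda_iLd_0\le(1+\kappa)^2$ contribute a geometric sum bounded by $C(1+\kappa)^{4/7}$. Each remaining index contributes at most $C(1+\kappa)^{4/7}$. Hence

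$$N_j\le C\big[\Lambda+(1+\kappa)^{4/7}(1+\log^+s_j)\big].$$

For the index $j$ of $z^{(N)}$, the inequality $N<N_{j+1}$ and the hypothesis on $N$ imply $s_j\ge q^{-N}$. Since $\Delta_j\le d_0/s_j$ by (16), the result follows from (11). □

*Remark.* On the example of Theorem 2.1 with $\kappa\le1$, Algorithm 4 converges linearly, with an absolute ratio.

## 5 A lower complexity bound

A *second-order method* generates points $\xi_1,\xi_2,\dots$, where $\xi_t$ is a measurable function of a random seed and of the values of $f,\nabla f,\nabla^2f$ at $\xi_1,\dots,\xi_{t-1}$. Its output after $N$ oracle calls is $\xi_{N+1}$. The method may know $x_0$ and all parameters of the problem class.

**Theorem 5.1** *There are absolute constants $\kappa_0,c,C$ with the following property. Let $\mathcal H$ be infinite dimensional, let $x_0\in\mathcal H$, and let $L,d,h>0$ satisfy $\kappa:=Ld/h\ge\kappa_0$. Put $q=\exp(-C\kappa^{-4/7})$.*

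*For every second-order method and every $N\ge0$, there is a convex function $f$ satisfying* (3), *with a unique minimizer $\bar x$, such that*

$$\|x_0-\bar x\|=d,\qquad\nabla^2f(\bar x)(x_0-\bar x)=h(x_0-\bar x),\qquad\|\nabla f(x_0)\|\le Ld^2,$$

*and, with probability at least $1/2$, the output $\xi=\xi_{N+1}$ satisfies*

$$\|\xi-\bar x\|\ge c\,d\,q^N,\qquad\|\nabla f(\xi)\|\ge c\frac{Ld^2}{\kappa^2}q^{2N},\qquad f(\xi)-f(\bar x)\ge c\frac{Ld^3}{\kappa^2}q^{3N}.\tag{17}$$

We first construct a normalized function $F$, with starting point $0$.

**Auxiliary functions.** Fix a $C^\infty$ function $\chi$ such that

$$\chi(t)=0\ \ (t\le-1),\qquad\chi(t)=t\ \ (t\ge1),\qquad\chi''>0\text{ on }]-1,1[,\qquad\chi'(0)=\tfrac12.\tag{18}$$

Fix also a $C^\infty$ function $\beta$ with $\beta(t)=t$ for $|t|\le1/4$ and $\beta(t)=0$ for $|t|\ge1/2$. Put $c_0=\chi''(0)$ and

$$\Xi_\varepsilon(s,t)=\tfrac12s^2+\chi(t)+\varepsilon\beta(s)\beta(t).$$

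The last term is supported in a square on which $\chi''$, $\chi'$ and $1-\chi'$ are bounded away from zero. Hence there is an absolute constant $\varepsilon_0\in\,]0,1]$ such that, for $0\le\varepsilon\le\varepsilon_0$,

$$\Xi_\varepsilon\text{ is convex}\quad\text{and}\quad0\le\partial_t\Xi_\varepsilon\le1.\tag{19}$$

At the origin, the gradient of $\Xi_\varepsilon$ is $(0,1/2)$ and its Hessian is $\begin{pmatrix}1&\varepsilon\\ \varepsilon&c_0\end{pmatrix}$.

**Parameters.** Take integers $m,M\ge1$. For $1\le j\le M$, set

$$n=16m,\qquad\omega=n^{-7/4},\qquad r_j=2^{-j},\qquad\ell_j=\omega r_j,\qquad I_j=\{(j-1)n+1,\dots,jn\}.$$

Let $b_i=B2^{-i/n}$, where $B>0$ is chosen so that $\sum_{i\in I_1}b_i^2=1/4$. Then $\sum_{i\in I_j}b_i^2=r_j^2$ for every $j$. Define

$$\delta_i=\tfrac14(b_i-b_{i+1}),\qquad g_i=\tfrac34\omega^2r_jb_i\quad(i\in I_j),\qquad T_i=\sum_{i<l\le nM}g_l\quad(0\le i\le nM).$$

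The numbers $b_i$ in one block differ by a factor of at most two, and $1-2^{-1/n}\ge1/(2n)$. Therefore, for $i\in I_j$,

$$\frac{r_j}{2\sqrt n}\le b_i\le\frac{2r_j}{\sqrt n},\qquad\delta_i\ge\frac{r_j}{16n^{3/2}},\qquad T_i\le T_{i-1}\le\sqrt n\,\omega^2r_j^2.\tag{20}$$

In particular, $T_i/\delta_i^2\le256$. Finally, put

$$h_*=(c_0+3)\omega,\qquad\bar a=\frac{2(c_0+3)}{\varepsilon_0},\qquad\mu_j=\ell_j\Big(\frac{c_0}4+\frac\omega8\Big),$$

$$\varepsilon_j=\frac{2(h_*-\mu_j)}{\omega\bar a},\qquad\alpha=h_*-\sum_j\ell_j-\frac1{2\bar a}\sum_j\varepsilon_j\ell_jr_j.\tag{21}$$

Then $0<\varepsilon_j\le\varepsilon_0$ and $\alpha\ge h_*-2\omega\ge\omega$.

**The function.** Fix an orthogonal decomposition $\mathcal H=\mathbb Re_0\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_M$, with $\|e_0\|=1$ and every $\mathcal H_j$ infinite dimensional. Let $x^j$ denote the component of $x$ in $\mathcal H_j$.

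Let $e_1,\dots,e_{nM}$ be orthonormal vectors with $e_i\in\mathcal H_j$ for $i\in I_j$. They will be chosen later, and they are the only data hidden from the method. Set

$$u_j=\frac1{r_j}\sum_{i\in I_j}b_ie_i,\qquad x_*=\bar ae_0+\sum_jr_ju_j,$$

$$s(x)=\langle x,e_0\rangle-\bar a,\qquad\zeta_j(x)=\sqrt{\tfrac12(r_j^2+\|x^j\|^2)},\qquad t_j(x)=\langle x,u_j\rangle-\zeta_j(x).$$

We define $F=G+\frac\alpha2s^2+\sum_j\Psi_j$, where

$$G(x)=-T_0\langle x,e_1\rangle+\sum_{i=1}^{nM-1}T_i\delta_i\,\chi\Big(\frac{\langle x,e_i-e_{i+1}\rangle}{\delta_i}-2\Big),$$

$$\Psi_j(x)=\ell_j^2\zeta_j(x)+\ell_j^3\,\Xi_{\varepsilon_j}\Big(\frac{s(x)}{\ell_j},\frac{t_j(x)}{\ell_j}\Big).$$

The chain $G$ reveals the vectors $e_i$ one at a time. The term $\Psi_j$ couples $e_0$ with $u_j$ in the Hessian at $x_*$, but it does not depend on $u_j$ at points poorly aligned with $u_j$.

**Lemma 5.1** *The function $F$ is convex and has the following properties.*

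(a) *Its Hessian is Lipschitz with an absolute constant $L_*$.*

(b) $\nabla F(x_*)=0$, $\ \nabla^2F(x_*)x_*=h_*x_*$, *and* $\|\nabla F(0)\|\le2h_*\|x_*\|$.

(c) *The point $x_*$ is its only minimizer, and*

$$F(x)-F(x_*)\ge\frac{\omega^2r_M^2}{128}\|x-x_*\|\qquad\text{whenever }\|x-x_*\|\ge r_M/4.$$

*Proof* By (19), the function $(s,a,b)\mapsto\ell_j^2b+\ell_j^3\Xi_{\varepsilon_j}(s/\ell_j,(a-b)/\ell_j)$ is convex and is nondecreasing in $b$. Since $\zeta_j$ is convex, so is $\Psi_j$. The other terms of $F$ are clearly convex.

(a) By polarization, it suffices to prove $|D^3F(x)[v,v,v]|\le C\|v\|^3$. For $G$, the bound $T_i/\delta_i^2\le256$ gives

$$|D^3G(x)[v,v,v]|\le C\sum_i|\langle v,e_i-e_{i+1}\rangle|^3\le C\|v\|^3.$$

By scaling, $\|D^k\zeta_j\|\le Cr_j^{1-k}$ for $k=1,2,3$. Since $\ell_j\le r_j$, it follows that $\|D^k(t_j/\ell_j)\|\le C\ell_j^{-k}$.

Put $v_0=\langle v,e_0\rangle$. In $D^3\Psi_j(x)[v,v,v]$, the terms of degree two or three in $v_0$ contain $\beta''(s/\ell_j)$ or $\beta'''(s/\ell_j)$. They vanish unless $\ell_j/4<|s(x)|<\ell_j/2$, which holds for at most one $j$. Their total is therefore at most $C\|v\|^3$. The other terms are bounded by $C(|v_0|\|v^j\|^2+\|v^j\|^3)$, and the sum of these over $j$ is also at most $C\|v\|^3$.

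(b) At $x_*$, every argument of $\chi$ in $G$ equals $2$. Hence $\nabla^2G(x_*)=0$ and

$$\nabla G(x_*)=\sum_{i=1}^{nM}(T_i-T_{i-1})e_i=-\sum_ig_ie_i=-\tfrac34\sum_j\ell_j^2u_j.$$

At the same point,

$$s=t_j=0,\qquad\nabla\zeta_j=\nabla t_j=\frac{u_j}2,\qquad\nabla^2\zeta_j\,u_j=\frac{u_j}{4r_j}.$$

Thus $\nabla\Psi_j(x_*)=\frac34\ell_j^2u_j$, and $\nabla F(x_*)=0$. Moreover,

$$\nabla^2\Psi_j(x_*)=\frac{\ell_j^2}2\nabla^2\zeta_j(x_*)+\ell_j\Big[e_0\otimes e_0+\frac{\varepsilon_j}2(e_0\otimes u_j+u_j\otimes e_0)+\frac{c_0}4u_j\otimes u_j\Big].$$

Consequently,

$$\nabla^2F(x_*)x_*=\Big[\Big(\alpha+\sum_j\ell_j\Big)\bar a+\frac12\sum_j\varepsilon_j\ell_jr_j\Big]e_0+\sum_j\Big[\mu_jr_j+\frac{\varepsilon_j\ell_j\bar a}2\Big]u_j,$$

which equals $h_*x_*$ by (21).

Finally, $t_j(0)<-\ell_j$, so $\nabla F(0)=-T_0e_1-(\alpha+\sum_j\ell_j)\bar ae_0$. The last assertion follows from $T_0\le\omega\le h_*$ and $1\le\bar a\le\|x_*\|$.

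(c) Replace $G$ by its tangent at $x_*$, and replace each $\Xi_{\varepsilon_j}$ by its tangent $\chi(0)+t/2$ at the origin. This gives a convex function $\underline F\le F$ with $\underline F(x_*)=F(x_*)$, $\nabla\underline F(x_*)=0$, and

$$\nabla^2\underline F=\alpha\,e_0\otimes e_0+\tfrac12\sum_j\ell_j^2\nabla^2\zeta_j.$$

On $\mathcal H_j$ we have $\nabla^2\zeta_j\ge r_j^2/(4\zeta_j^3)\,I$. If $\|x-x_*\|\le r_M/4$, then $\zeta_j(x)\le5r_j/4$, so this lower bound is at least $I/(8r_j)$.

Hence $\nabla^2\underline F\ge(\omega^2r_M/16)I$ on this ball, which proves uniqueness. It also gives the stated inequality for $\underline F$ on the boundary of the ball. Convexity along rays extends it to the exterior. □

Fix $\delta>0$ such that $2\delta<\min_{i<nM}\delta_i$ and $\sqrt n\,\delta\le r_M/8$. Call an index $k$ *admissible* if it is one of the first $m$ elements of some block $I_j$.

For such an index $k\in I_j$, let $F_k$ be obtained from $F$ by deleting the terms of $G$ with $i>k$, and by replacing $\Psi_l$ with $\ell_l^2\zeta_l+\ell_ls^2/2$ for every $l\ge j$. Among the hidden vectors, $F_k$ depends only on $e_1,\dots,e_{k+1}$.

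**Lemma 5.2** *Let $k$ be admissible, and suppose that*

$$|\langle x,e_i\rangle|\le\delta\qquad\text{for all }i>k.\tag{22}$$

*Then $F=F_k$ in a neighborhood of $x$, and $\|x-x_*\|\ge r_M/4$.*

*Proof* For $i>k$ we have $\langle x,e_i-e_{i+1}\rangle\le2\delta<\delta_i$. The corresponding terms of $G$ therefore vanish near $x$.

Let $k\in I_j$ and $l\ge j$. At most $m$ indices of $I_l$ are less than or equal to $k$. By (20), the part of $u_l$ supported on them has norm at most $\sqrt{4m/n}=1/2$. By (22), the remaining part contributes at most $\sqrt n\,\delta$ to $\langle x,u_l\rangle$. Thus

$$\langle x,u_l\rangle\le\tfrac12\|x^l\|+\tfrac18r_l.\tag{23}$$

Since $\zeta_l(x)\ge(r_l+\|x^l\|)/2$, we obtain $t_l(x)\le-3r_l/8<-\ell_l$. This proves the first assertion.

With $D=\|x-x_*\|$, inequality (23) for $l=M$ gives

$$r_M\le\langle x,u_M\rangle+D\le\tfrac12(r_M+D)+\tfrac18r_M+D,$$

so $D\ge r_M/4$. □

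*Proof of Theorem 5.1* Put

$$C_*=\frac{L_*(\bar a+1)}{c_0+3},\qquad\kappa_0=\max\{2,128C_*\}.$$

Let $n=16m$ be the largest multiple of $16$ such that $C_*n^{7/4}\le\kappa$, and let $M=\lceil(N+1)/m\rceil$. Then

$$m\ge c\kappa^{4/7},\qquad\omega\ge C_*/\kappa,\qquad r_M\ge\tfrac12\,2^{-N/m}.\tag{24}$$

The number $\|x_*\|\in[\bar a,\bar a+1]$ does not depend on the hidden vectors. Define

$$S=\frac d{\|x_*\|},\qquad f(x)=\frac{S^2h}{h_*}F\Big(\frac{x-x_0}S\Big),\qquad\bar x=x_0+Sx_*.$$

By Lemma 5.1(a), the Hessian of $f$ is Lipschitz with constant $hL_*/(h_*S)\le C_*n^{7/4}h/d\le L$. The other required properties of $f$ follow from Lemma 5.1(b),(c) and from $2hd\le Ld^2$. After this change of variables, we may regard the method as acting on $F$.

List the admissible indices as $k_1<k_2<\dots$; there are $mM\ge N+1$ of them. Consider the simulated run $\hat\xi_1,\dots,\hat\xi_{N+1}$ in which the $t$-th query is answered using $F_{k_t}$. Since $k_{t-1}+1\le k_t$, the point $\hat\xi_t$ depends only on the seed and on $e_1,\dots,e_{k_t}$.

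We choose the vectors $e_i$ in increasing order of $i$. When $e_i$ is to be chosen, with $i\in I_j$, all the random points $\hat\xi_t$ with $k_t<i$ are already defined. Take an orthonormal sequence in $\mathcal H_j$ which is orthogonal to the vectors chosen earlier. It converges weakly to zero. By dominated convergence, it therefore has a member $e_i$ such that

$$\mathbb P\big(|\langle\hat\xi_t,e_i\rangle|>\delta\text{ for some }t\le N+1\text{ with }k_t<i\big)\le\frac1{2nM}.$$

With probability at least $1/2$, every $\hat\xi_t$ then satisfies (22) with $k=k_t$. On this event, Lemma 5.2 and induction show that the simulated run coincides with the true run on $F$. The same lemma shows that its output is at distance at least $r_M/4$ from $x_*$.

Returning to $f$ and using Lemma 5.1(c), we obtain

$$\|\xi-\bar x\|\ge\frac{Sr_M}4,\qquad\|\nabla f(\xi)\|\ge\frac{f(\xi)-f(\bar x)}{\|\xi-\bar x\|}\ge\frac{Sh\,\omega^2r_M^2}{128h_*}.$$

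These inequalities, together with (24), $h=Ld/\kappa$ and $h_*=(c_0+3)\omega$, give (17). □

**Corollary 5.1** *Let $\mathcal H$ be infinite dimensional, and let $L,R>0$. In the following statements, $f$ ranges over the convex functions satisfying* (3) *and* (1).

(a) *Let $0\le\nu<1$. For every second-order method and every $N\ge1$, there is such an $f$ with $\|\nabla f(x_0)\|\le L\bar r^2$ for which, with probability at least $1/2$, the output after $N$ oracle calls satisfies all three inequalities in* (13) *in the reverse direction, with $c_\nu$ in place of $C_\nu$.*

(b) *Let $\nu\ge1$ and $d_0>0$, and assume that $\kappa=LR^{1/\nu}d_0^{1-1/\nu}\ge\kappa_0$. Consider those $f$ with $\|x_0-\bar x\|=d_0$ and $\|\nabla f(x_0)\|\le Ld_0^2$. For $0<\rho\le c\,d_0$, the least number of oracle calls with which a method can guarantee $\|x-\bar x\|\le\rho$, with probability greater than $1/2$, is*

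$$\Theta\Big(\kappa^{4/7}\log\frac{d_0}\rho\Big),$$

*with absolute constants. This order is attained by Algorithm 4.*

*Proof* The function in Theorem 5.1 satisfies (1) whenever $d=Rh^\nu$, with $v=h^{-\nu}(x_0-\bar x)$.

(a) Take $t=\kappa_0^{1/(1-\nu)}\Gamma_N$, $h=L\bar r/t$ and $d=\bar rt^{-\nu}$. Then $d=Rh^\nu\le\bar r$ and $Ld/h=t^{1-\nu}=\kappa_0N^{7/4}$. Thus $q^N\ge c$, and (17) gives the three lower bounds.

(b) Take $d=d_0$ and $h=(d_0/R)^{1/\nu}$, so that $Ld/h=\kappa$. The lower bound follows from (17). The upper bound follows from Theorem 4.3 and the third remark after Algorithm 4. □

*Remark.* For $\nu\ge1$ and $\kappa\ge\kappa_0$, the gradient and function value bounds in (15) and (17) also agree, up to absolute constants in the prefactors and in $\log q$. We do not claim that the rate in Theorem 4.3 is optimal for small $\kappa$, or that our rates are optimal in a fixed finite dimension.

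## A Appendix

### A.1 A bound for Algorithm 1

**Lemma A.1** *Along any infinite run of Algorithm 1, the sequence $\lambda_{i+1}^2\|\nabla f(y_i)\|$ is bounded.*

*Proof* By [7, Proposition 4.1(a)], $y_i\in\mathcal N_\theta(x_i,\lambda_{i+1})$ for all $i\ge0$. By (6), this implies $\lambda_i\|y_i-y_{i-1}\|\le2\theta/L$.

Put $\Lambda_i=\lambda_{i+1}\|y_i-x_i\|$. At a large step,

$$\Lambda_i=(1-\tau)^2\lambda_i\|y_i-x_{i-1}\|\le(1-\tau)^2(\Lambda_{i-1}+2\theta/L).$$

At any other step, $\Lambda_i<\eta/(1-\tau)$. Hence $\{\Lambda_i\}$ is bounded, and (7) gives $\lambda_{i+1}^2\|\nabla f(y_i)\|\le\Lambda_i+2\theta/L$. □

### A.2 Proof of Theorem 2.1

We denote the coordinates in $\mathbb R^2$ by $(a,b)$, use these letters as superscripts for components, and take $x_0=(1,0)$.

**A reference run.** First apply Algorithm 1 to $f_0(a,b)=ha^2/2$. All second components are zero, and

$$y_i^a=\frac{x_{i-1}^a}{1+\lambda_ih}>0,\qquad\lambda_i\|y_i-x_{i-1}\|=\frac{\lambda_i^2h\,x_{i-1}^a}{1+\lambda_ih}.\tag{25}$$

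A large step multiplies $x^a$ by $1-\tau\lambda_ih/(1+\lambda_ih)$.

Fix any finite sequence of outcomes of the test in step 2. Then $\lambda_i^2h$ is independent of $h$, while $\lambda_ih$ is strictly increasing in $h$. The second quantity in (25) is therefore strictly decreasing in $h$. There are only countably many such finite sequences, so we can fix $h\ge L/\kappa$ for which the test never holds with equality.

This run has infinitely many large steps. Otherwise $\lambda_i\to\infty$ with $x_i$ eventually constant, and (25) would force another one. Each large step has $\lambda_i\ge\eta$, so $x_i^a\to0$ and $y_i^a\to0$.

Let $i_1$ be the index of the first large step. Choose $t_0\in\,]0,y_{i_1-1}^a[$ different from every $y_i^a$, and then choose $i_2>i_1$ such that $x_{i_2}^a,y_{i_2}^a<t_0/2$.

**The perturbed function.** Let $\mu=3+2/\varepsilon$. Let $\psi$ be the convex $C^2$ function which equals $|b|^\mu$ for $|b|\le1$ and has constant second derivative for $|b|\ge1$. For $0<\ell<t_0/2$, define

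$$f_\ell(a,b)=\frac h2a^2+c_1\ell^3\chi\Big(\frac{a-b-t_0}\ell\Big)+\phi(b),\qquad\phi=c_1\ell^3\psi,$$

where $\chi$ is as in (18). We choose $c_1>0$, independently of $\ell$, so that (3) holds. The function $f_\ell$ is convex and coercive, its only minimizer is $0$, and $\nabla^2f_\ell(0)=\operatorname{diag}(h,0)$. Thus $f_\ell$ and $x_0$ satisfy the required eigenvector condition.

As $\ell\to0$, the gradient and Hessian of $f_\ell$ converge to those of $f_0$ uniformly on bounded sets. Since the reference run has no ties, the first $i_2$ tests have the same outcomes for small $\ell$, and the corresponding iterates converge to the reference ones.

We may therefore fix $\ell$ so that the following hold:

- for $0\le i\le i_2$, we have $y_i^a>0$ and $|x_i^b|,|y_i^b|<1$, and $y_i$ is outside the strip $|a-b-t_0|\le\ell$;
- the point $y_{i_1-1}$ lies in the half-plane $a-b-t_0>\ell$;
- the components $x_{i_2}^a$ and $y_{i_2}^a$ lie in $]0,t_0/2[$.

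Outside the strip, the Hessian of $f_\ell$ is diagonal. If $y_i$ is outside the strip and $0\le y_i^b\le1$, the Newton step gives

$$y_{i+1}^b=\frac{x_i^b+\frac{\mu-2}{\mu-1}\lambda_{i+1}\phi''(y_i^b)\,y_i^b+\lambda_{i+1}c_1\ell^2\iota_i}{1+\lambda_{i+1}\phi''(y_i^b)},\tag{26}$$

where $\iota_i=1$ if $y_i^a-y_i^b-t_0>\ell$, and $\iota_i=0$ otherwise.

By induction, the second components are nonnegative up to index $i_2$. Since $\iota_{i_1-1}=1$ and step $i_1$ is large, both $x_i^b$ and $y_i^b$ are positive for $i_1\le i\le i_2$. Hence

$$x_{i_2},\,y_{i_2}\in Q:=\,]0,t_0/2[\,\times\,]0,1[.$$

On $Q$ we have $f_\ell=ha^2/2+\phi(b)$. If $x_i,y_i\in Q$, then $y_{i+1}^a=x_i^a/(1+\lambda_{i+1}h)$. Moreover, (26) expresses $y_{i+1}^b$ as a convex combination of $x_i^b$ and $\frac{\mu-2}{\mu-1}y_i^b$. All later iterates therefore remain in $Q$, and the algorithm never stops.

**Slow decay.** In the rest of the proof, $C$ may depend on the example but not on $i$. For $i\ge i_2$, put $m_i=\min\{x_i^b,y_i^b\}$. Then $m_{i+1}\ge\min\{m_i,y_{i+1}^b\}$.

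Since $\frac{\mu-2}{\mu-1}\ge\frac12$, we always have $y_{i+1}^b\ge m_i/2$, and we have $y_{i+1}^b\ge m_i$ if $y_i^b\ge2m_i$. If $y_i^b<2m_i$, then (26) and Lemma A.1 give

$$y_{i+1}^b\ge m_i-\lambda_{i+1}\phi'(y_i^b)\ge m_i-C\phi'(y_i^b)^{1/2}\ge m_i-Cm_i^{1+1/\varepsilon}.$$

In all cases,

$$m_{i+1}\ge m_i\max\{\tfrac12,\,1-Cm_i^{1/\varepsilon}\},$$

and consequently $m_{i+1}^{-1/\varepsilon}\le m_i^{-1/\varepsilon}+C$. It follows that $m_i\ge i^{-\varepsilon}/C$ for $i\ge i_2$.

For $z=x_i$ or $z=y_i$, we have $\|z\|\ge m_i$ and $f_\ell(z)-f_\ell(0)\ge c_1\ell^3m_i^\mu$. Since $\mu\varepsilon=2+3\varepsilon$, the theorem follows with $f=f_\ell$. □
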